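# Downward Tree Queries on Probabilistic Polytrees: A Query-by-Query Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Amarilli, Monet, and Senellart showed that unlabeled downward tree queries can be evaluated on probabilistic polytrees in polynomial combined time. They also showed that, with two labels, the problem is #P-hard already for one-way path queries. We determine exactly which classes of labeled downward tree queries remain tractable, for a fixed label set and assuming a non-uniform Exponential Time Hypothesis (ETH).

We associate to each query $G$ an integer $\beta(G)$, which counts the nonzero coefficients of a Möbius expansion. On instances given with a tree decomposition of width $t$, we evaluate $G$ in time $\beta(G)^{t+O(1)}$ times a polynomial. Under the hypothesis, every individual query requires time $(\beta(G)/c)^{\Omega(t)}$ up to a polynomial factor, for a constant $c$, and this includes polytrees ($t=1$). Hence an arbitrary class of downward tree queries is tractable on polytrees iff $\beta$ is polynomially bounded on it, and it is then tractable at every fixed treewidth. For one-way paths, we express this criterion through the periods of a prefix and a suffix of the query.

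## 1 Introduction

A probabilistic graph is a directed labeled graph whose edges are present independently, each with a given probability. Evaluating a conjunctive query on it means computing the probability that the query has a homomorphism to the resulting random graph. On treelike instances, this is tractable for every fixed query [2]. The situation changes in *combined complexity*, where the query is part of the input.

Amarilli, Monet, and Senellart [4] classified the combined complexity according to the shapes of the query and of the instance. On polytrees, two of their results stand very close to each other. Unlabeled downward tree queries, which are equivalent to paths $a^m$, are tractable [4, Proposition 5.5]. The paths $ba^mb$ are #P-hard [4, Proposition 4.1]. Shape does not explain this difference, nor does it tell us what to expect of $a^mba^m$, of $a^mb^ma^m$, or of a labeled tree. We therefore ask: *exactly which labeled downward tree queries can be added to the tractable case?*

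**Related work.** The hardness of path queries on treewidth-1 instances also appears in [1]. Queries given as deterministic tree automata are tractable on probabilistic XML [9]. Amarilli, van Bremen, Gaspard, and Meel [5] studied approximation and provenance size for the shape classes of [4]. Their lower bounds, like those of [1, 4], use particular query families chosen by the reduction. Recently, Amarilli, Monet, and Sagar [3] studied source-to-target walks and paths under length constraints. They showed that the variants with a lower or upper bound on the length are in XP and W[1]-hard when parameterized by treewidth. To our knowledge, the tractable classes of labeled queries on polytrees had not been characterized, even for one-way paths.

The idea that nonzero Möbius coefficients govern complexity comes from Dalvi and Suciu [11], and is also central in the work of Curticapean, Dell, and Marx [10]. There, one hard term makes the whole sum hard. Here, each term is easy and hardness comes from their number. Our algorithm expresses the query as a weighted homomorphism count, in the spirit of [14]. Our reductions use interpolation [17], random hashing [18], and extraction of leading terms as in border complexity [6].

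**Problem statement.** We fix a finite label set and consider an arbitrary class of downward tree queries, with no closure or computability assumption. We want to know its combined complexity on polytrees and on graphs of bounded treewidth. A lower bound in this setting must work with whichever query it is handed.

**Results.** After preliminaries in Section 2, we define the *state number* $\beta(G)$ in Section 3. Section 4 contains the main results.

- The query $G$ can be evaluated in time $\beta(G)^{t+O(1)}$ times a polynomial, given a tree decomposition of width $t$ (Theorem 4.1).
- For every $G$ and $t\ge1$, 3-SAT on $\Omega(t\log(\beta(G)/c))$ variables reduces to evaluating that same $G$ on instances of treewidth $t$, which are polytrees if $t=1$. The reduction is randomized and runs in polynomial time (Theorem 4.2).
- Under non-uniform ETH, a class is tractable on polytrees iff it is tractable at every fixed treewidth, iff $\beta$ is polynomially bounded on it (Theorem 4.7).

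Section 5 makes the criterion explicit for paths. Under the same hypothesis, a class of words is tractable iff every word $w$ in it splits as $uxv$, where $|x|=O(\log|w|)$ and each of $u,v$ has some length $\ell$ and period $k$ with $(1+\ell/k)^k\le|w|^{O(1)}$. We conclude in Section 6. Two proofs are completed in the appendix.

## 2 Preliminaries

**Graphs and probabilities.** Graphs are directed, have no multi-edges, and carry edge labels from a fixed finite set $\sigma$. Constants may depend on $\sigma$. A *match* of $G$ in $K$ is a label-preserving homomorphism, and we write $G\leadsto K$ if there is one. A probabilistic graph $(H,\pi)$ keeps each edge $e$ independently with rational probability $\pi(e)$. The problem $\mathsf{PHom}(\mathcal G,\mathcal H)$ asks for $\Pr(G\leadsto H)$, given $G\in\mathcal G$ and $(H,\pi)$ with $H\in\mathcal H$. We write $[P]$ for the 0/1 value of a statement $P$. Logarithms are in base 2.

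**Graph classes.** A *downward tree* ($\mathsf{DWT}$) is a rooted tree with edges directed away from the root. A *polytree* ($\mathsf{PT}$) is any orientation of a tree. The class $\mathsf{TW}_t$ contains the graphs whose underlying undirected graph has treewidth at most $t$.

**Queries.** Throughout, $G$ is a downward tree with root $r$ and edge set $E$, with $m=|E|\ge1$. For a node $q$, let $G_q$ be the subtree at $q$ and $\mathrm{ch}(q)$ the set of edges leaving $q$. For a node set $V$, let $\mathrm{ch}(V)=\bigcup_{q\in V}\mathrm{ch}(q)$. For an edge $e$ with target $q$, let $G_e$ consist of $e$ and $G_q$. We write $e\preceq e'$ if $G_e$ maps to $G_{e'}$, root to root. For $S\subseteq E$, the tree $Y_S$ is obtained from disjoint copies of the $G_e$, $e\in S$, by merging their roots. Thus $Y_{\mathrm{ch}(q)}=G_q$.

We call $G$ *reduced* if distinct edges leaving the same node are always $\preceq$-incomparable. Repeatedly deleting dominated branches yields an equivalent reduced query in polynomial time. We assume that this has been done, and define all invariants on the reduced query. The only endomorphism of a reduced query is the identity: it fixes $r$ because of the height, and then fixes the other nodes by induction on depth. In particular, $G$ has no match in a proper subgraph of itself.

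**Hypothesis and standard tools.** *Non-uniform ETH* is the following circuit version of ETH [15]: there is $\gamma>0$ such that, for all sufficiently large $n$, no Boolean circuit of size $2^{\gamma n}$ decides 3-SAT on $n$ variables. A hypothesis of this kind was used in [8] to handle arbitrary families of graphical models.

We use the Schwartz–Zippel lemma [16]: a nonzero polynomial of degree $D$ over a field vanishes at a uniformly random point of $A^d$ with probability at most $D/|A|$.

## 3 The State Number of a Query

We first determine what a vertex must tell its predecessors about the graph below it. We then expand this information by Möbius inversion.

### 3.1 Traces

A *pointed graph* is a pair $Y=(K,v)$ with $v$ a vertex of $K$. Downward trees are pointed at their root. Let $\mathrm{sat}(Y)$ be the set of nodes $q$ such that $G_q$ maps to $K$ with $q\mapsto v$. We call $Y$, or $v$, *accepting* if $r\in\mathrm{sat}(Y)$.

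A *context* $C$ is a downward tree with a distinguished leaf, the *hole*. Its *spine* is the path from the root to the hole, both included. We obtain $C[Y]$ by identifying the hole with the point of $Y$. Let $\mathrm{low}(C,Y)$ be the greatest depth of a spine vertex to which a match of $G$ in $C[Y]$ sends $r$, or $-1$ if there is none. This number depends only on $\mathrm{sat}(Y)$, and does so monotonically. Let $C_q$ be the context obtained from $G$ by deleting the proper descendants of $q$, with hole $q$.

**Definition 3.1.** A node $q$ is *hidden* at $Y$ if $\mathrm{low}(C_q,Y)\ge1$. The *trace* of $Y$ is $\mathrm{tr}(Y)=\{q:\mathrm{low}(C_q,Y)=0\}$. We abbreviate $\mathrm{tr}(Y_S)$ as $\mathrm{tr}(S)$.

Intuitively, a hidden node is of no use, because any match that used it could be replaced by one rooted further down. Note that $q\in\mathrm{tr}(G_q)$, since $C_q[G_q]=G$. Note also that $Y$ is accepting iff $r\in\mathrm{tr}(Y)$, in which case $\mathrm{tr}(Y)=\{r\}$.

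**Lemma 3.2.** *The following hold.*

(a) *We have $q\in\mathrm{tr}(Y)$ iff $q\in\mathrm{sat}(Y)$ and $q$ is not hidden at $Y$.*

(b) *If $h$ is a match in $K$ and $q$ is hidden at $(K,h(q))$, then some match sends $r$ to $h(q')$, for a node $q'\ne r$ on the path from $r$ to $q$.*

(c) *Let the hole of $C$ have depth $d$. If $V\subseteq\mathrm{sat}(Y)$ contains all nodes of $\mathrm{tr}(Y)$ of depth $d-\mathrm{low}(C,Y)$, then $\mathrm{low}(C,Y_{\mathrm{ch}(V)})=\mathrm{low}(C,Y)$. In particular, $\mathrm{tr}(Y)$ determines $\mathrm{low}(C,Y)$.*

*Proof.* (a) If $q\in\mathrm{sat}(Y)$, then some match in $C_q[Y]$ fixes $r$. Conversely, a match that fixes $r$ fixes the whole spine, because $G$ is reduced. It therefore witnesses $q\in\mathrm{sat}(Y)$.

(b) The map $h$ on $C_q$ and the identity on $K$ define a homomorphism from $C_q[(K,h(q))]$ to $K$. Compose it with a match witnessing that $q$ is hidden.

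(c) The inequality $\le$ holds because $Y_{\mathrm{ch}(V)}$ maps to $Y$. For the converse, take a match attaining $\mathrm{low}(C,Y)\ge0$. The topmost nodes that it sends to the hole have depth $d-\mathrm{low}(C,Y)$ and belong to $\mathrm{sat}(Y)$. None is hidden, since (b) would give a match rooted deeper on the spine. So they belong to $V$, and we can redirect their subtrees into $Y_{\mathrm{ch}(V)}$. ∎

For a node set $T$, let $\mathrm{pre}_a(T)$ be the set of $a$-labeled edges of $G$ whose target is in $T$. Traces can be computed locally:

**Lemma 3.3.** *If no out-neighbor of $v$ in $K$ is accepting, then $\mathrm{tr}(K,v)=\mathrm{tr}(S)$, where $S$ is the union of the sets $\mathrm{pre}_a(\mathrm{tr}(K,v'))$ over all edges $v\xrightarrow{a}v'$ of $K$.*

*Proof.* Unfolding $K$ from $v$ to depth $m+1$ preserves $\mathrm{sat}$ at $v$ and at its out-neighbors. So assume that $K$ is a downward tree with root $v$. We show that $\mathrm{low}(C,Y_S)=\mathrm{low}(C,K)$ for every context $C$.

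The inequality $\le$ holds because $Y_S$ maps to $K$. For the converse, take a match attaining $\mathrm{low}(C,K)\ge0$. Suppose that it sends an edge $e$ with target $q$ to an edge $v\to v'$. If $q$ were hidden at $v'$, Lemma 3.2(b) would give a match rooted deeper on the spine or at $v'$, and both are excluded. Hence $q\in\mathrm{tr}(K,v')$ and $e\in S$. We can thus redirect every such $G_e$ into $Y_S$. ∎

### 3.2 States

**Definition 3.4.** For a node set $T$ and $Z\subseteq E$, let
$$\mu(T,Z)=\sum_{Z\subseteq S\subseteq E}(-1)^{|S\setminus Z|}\,[\mathrm{tr}(S)=T].$$
A *state* is a pair $(T,Z)$ with $r\notin T$ and $\mu(T,Z)\ne0$. The *state number* $\beta(G)$ is the number of states.

Every function on the subsets of $E$ has a unique *expansion* as a linear combination of the functions $S\mapsto[S\subseteq Z]$. By Möbius inversion,
$$[\mathrm{tr}(S)=T]=\sum_{Z}\mu(T,Z)\,[S\subseteq Z].\tag{1}$$

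Let $\tau$ be the number of non-accepting traces $\mathrm{tr}(S)$, and let $\rho$ be the number of distinct sets $Z$ that occur in states. The $\tau$ corresponding functions (1) are linearly independent, so $\tau\le\rho$. Hence
$$\tau\le\rho\le\beta\le\tau\rho\le\rho^2.\tag{2}$$
We also have $\beta\le4^m$ and $|\mu(T,Z)|\le2^m$.

The set $Z$ of a state is downward closed for $\preceq$. Indeed, if $e'\preceq e\in Z$ and $e'\notin Z$, then toggling $e'$ in $S$ preserves the trace, and the sum defining $\mu$ cancels. Now let $e$ have label $a$ and target $q$. The set $\mathrm{pre}_a(\mathrm{tr}(G_q))$ contains $e$, and all its elements are $\preceq e$. So, for every state,
$$\mathrm{pre}_a(\mathrm{tr}(G_q))\subseteq Z\iff e\in Z.\tag{3}$$

**Example 3.5.** Let $G$ be the path $a^m$. A non-accepting trace records the length $\ell<m$ of the longest $a$-path leaving the point. Let $Z_\ell$ consist of the last $\ell$ edges of $G$. The expansion (1) is $[S\subseteq Z_\ell]-[S\subseteq Z_{\ell-1}]$ for $\ell\ge1$, and $[S\subseteq\emptyset]$ for $\ell=0$. Thus $\beta=2m-1$.

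More generally, if all antichains of $\preceq$ have size at most $k$, then $\rho\le(m+1)^k$. For instance, $\beta$ is polynomial on the complete trees in which each internal node has one child per label.

**Proposition 3.6.** *The states and their coefficients can be computed in time polynomial in $m$ and $\beta(G)$.*

*Proof sketch.* We split the subsets of $E$ according to their trace, one node at a time in order of depth. Every intermediate indicator function depends only on the trace, so its expansion stays short. Appendix A gives the full proof. ∎

## 4 Downward Tree Queries

### 4.1 Tractability Results

**Theorem 4.1.** *Given $G$, $(H,\pi)$, and a tree decomposition of $H$ of width $t$, we can compute $\Pr(G\leadsto H)$ in time $\beta(G)^{t+O(1)}$ times a polynomial in the input size.*

*Proof.* We claim that, for every graph $K$, possibly cyclic,
$$[G\not\leadsto K]=\sum_{(T_v,Z_v)_v}\ \prod_v\mu(T_v,Z_v)\prod_{v\xrightarrow{a}v'}[\mathrm{pre}_a(T_{v'})\subseteq Z_v],\tag{4}$$
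where the sum ranges over all assignments of states to vertices.

Sum over the $Z_v$ using (1). The right side then counts the assignments of non-accepting traces $T_v$ that satisfy the recurrence of Lemma 3.3. If $G\not\leadsto K$, the true traces form such an assignment.

Conversely, take any such assignment. Let $U_v^0$ be a tree of trace $T_v$. Let $U_v^{i+1}$ consist of a root with an $a$-labeled edge to a copy of $U_{v'}^i$ for each edge $v\xrightarrow{a}v'$. By Lemma 3.3 and induction, $U_v^i$ has trace $T_v$. Up to depth $m$, the tree $U_v^{m+1}$ is the unfolding of $K$ from $v$, so it has the same $\mathrm{sat}$ as $(K,v)$. Thus $T_v=\mathrm{tr}(K,v)$. The assignment is therefore unique, and its existence implies that no vertex is accepting. This proves (4).

Taking expectations, we obtain $1-\Pr(G\leadsto H)$ from (4) by replacing the factor of each edge $e$ of $H$ with $1-\pi(e)[\mathrm{pre}_a(T_{v'})\not\subseteq Z_v]$. This is a sum of products of unary and binary factors on $H$, over a domain of size $\beta(G)$. We compute the factors by Proposition 3.6. We then evaluate the sum by variable elimination along the decomposition [12], with tables of size $\beta(G)^{t+1}$. All numbers have polynomial bit size. ∎

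### 4.2 Hardness Results

We now show that no query admits a substantially better algorithm. The reduction itself needs no complexity assumption.

**Theorem 4.2.** *There are a constant $c$ and a randomized polynomial-time oracle algorithm with the following properties. Its input is a downward tree $G$, an integer $t\ge1$ in unary, and a 3-CNF formula $\varphi$ on $n$ variables.*

- *It only asks for values $\Pr(G\leadsto H)$ for this $G$, with $H\in\mathsf{TW}_t$, and with $H\in\mathsf{PT}$ if $t=1$.*
- *If $\varphi$ is unsatisfiable, it rejects.*
- *If $\varphi$ is satisfiable and $n\le(t/c)\log(\beta(G)/c)$, it accepts with probability at least $1/2$.*

We know nothing about the states of $G$ except that there are many. So we will view them as points of a vector space over $\mathbb F_p$, hash these points onto the assignments of $\varphi$, and cancel those that give a falsifying assignment. We begin with three tools.

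**Signed weights.** Give each edge of $H$ two weights $(w^0,w^1)$, used when it is absent and present respectively. The weight of a subgraph is the product over all edges. Let $\Phi(H)$ be the total weight of the subgraphs with no match. Unless specified otherwise, edges have weights $(0,1)$.

**Lemma 4.3.** *For weights in $\mathbb F_p[\varepsilon,\varepsilon^{-1}]$ with polynomially bounded exponents, we can compute $\Phi(H)$ in polynomial time with an oracle for $\Pr(G\leadsto H)$.*

*Proof.* First suppose that the weights are integers, and add $X$ to all of them. For large integers $X$, the new value of $\Phi$ is
$$(1-\Pr(G\leadsto H))\prod_e(w_e^0+w_e^1+2X),\qquad\text{where }\pi(e)=\frac{w_e^1+X}{w_e^0+w_e^1+2X}.$$
This is a polynomial in $X$ of degree at most the number of edges, so interpolation gives its value at $0$. In general, lift the coefficients to integers, clear negative powers of $\varepsilon$, interpolate in $\varepsilon$, and reduce modulo $p$. ∎

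**Avoiding hyperplanes.** The next lemma applies to any large set of points, and does not need to know that set.

**Lemma 4.4.** *Given a prime $p\ge11$, a dimension $d$, and $\varphi$, we can sample affine forms $L_1,\dots,L_k$ on $\mathbb F_p^d$, in time polynomial in $p$, $d$, and $|\varphi|$, such that:*

(a) *if $\varphi$ is unsatisfiable, then $\prod_jL_j$ vanishes everywhere;*

(b) *if $\varphi$ is satisfiable and $F\subseteq\mathbb F_p^d$ has at least $10p\,2^{6n}$ points, then with probability at least $0.9$ the product is nonzero somewhere on $F$.*

*Proof.* Let $b=\lfloor(\log p)/3\rfloor$ and $M=2^b$, so that $M^3\le p\le2^{6b}$. Split the variables into $\nu=\lceil n/b\rceil$ blocks of size at most $b$. Read the integers in $[0,M)$ as assignments of a block. Choose independent uniformly random affine forms $h_1,\dots,h_\nu$.

Output $h_i-j$ for all $i$ and all $M\le j<p$. For each clause, let $i,i',i''$ be the blocks of its three literals. Output
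$$h_i+Mh_{i'}+M^2h_{i''}-(j+Mj'+M^2j'')$$
for all $j,j',j''\in[0,M)$ that respectively falsify these literals. All output forms are nonzero at $z$ exactly when $h(z)=(h_1(z),\dots,h_\nu(z))$ encodes a satisfying assignment. This gives (a).

For (b), the vectors $h(z)$ are uniform and pairwise independent, and $p^\nu\le p\,2^{6n}$. The number of $z\in F$ sent to a fixed satisfying assignment thus has mean at least $10$ and variance at most its mean. Chebyshev's inequality concludes. ∎

**Markers and hubs.** Let $v$ be a vertex, $q\ne r$ a node, and $y\in\mathbb F_p^*$. The *marker* $(v,q,y)$ consists of two contexts, whose holes are identified with $v$:

- a copy of $C_q$, whose last spine edge has weights $(y,1-y)$;
- if $q$ has depth at least 2, a copy of the subtree of $C_q$ rooted at depth 1 on the spine, whose last spine edge has weights $(y^{-1},1-y^{-1})$.

Fix the rest of the graph, with $v$ non-accepting. A copy whose last spine edge is absent has no accepting vertex. When that edge is present, the first copy has an accepting vertex iff $\mathrm{low}(C_q,v)\ge0$, and the second iff $\mathrm{low}(C_q,v)\ge1$. Summing over the two edges, the marker therefore contributes the factor $y^{[q\in\mathrm{tr}(v)]}$. We also allow $y=1+\lambda\varepsilon$, with $1-\lambda\varepsilon$ in place of $y^{-1}$. The factor is then the same up to $O(\varepsilon^2)$.

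A *hub* is a vertex $v_i$ with a marker $(v_i,q,y_{i,q})$ for each $q\ne r$. It also has, for each $e\in E$, a copy of $G_e$ rooted at $v_i$ whose top edge has weights $(1,x_{i,e}-1)$. All $x_{i,e}$ and $y_{i,q}$ are chosen independently and uniformly in $\mathbb F_p^*$.

Our instances consist of hubs $v_1,\dots,v_s$ with $s\le t$, and of disjoint *gadgets*. Gadgets are attached only by *links*, which are edges from a hub into a gadget. For a tuple $\vec Z=(Z_1,\dots,Z_s)$, let $\mathrm{val}_\Gamma(\vec Z)$ be the total weight of the subgraphs of a gadget $\Gamma$ and its links such that:

- no vertex of $\Gamma$ is accepting;
- each present link $v_i\xrightarrow{a}v'$ satisfies $\mathrm{pre}_a(\mathrm{tr}(v'))\subseteq Z_i$.

Apply Lemma 3.3 and (1) at each hub. By (3), the copy of $G_e$ at $v_i$ contributes $x_{i,e}^{[e\in Z_i]}$. We obtain
$$\Phi(H)=\sum_{(T_i,Z_i)_{i\le s}}\ \prod_{i}\Big(\mu(T_i,Z_i)\prod_{q\in T_i}y_{i,q}\prod_{e\in Z_i}x_{i,e}\Big)\prod_\Gamma\mathrm{val}_\Gamma(\vec Z),\tag{5}$$
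where the sum is over tuples of states.

**The test.** We try each $p$ among the first $2m$ primes above $100m^2t$. These are polynomially bounded. A nonzero coefficient $\mu(T,Z)$ has at most $m$ prime divisors. So, for any family of states, one of these primes leaves at least half of the coefficients nonzero.

Each construction below declares some tuples $\vec Z$ *admissible* and associates a point $g(\vec Z)$ to them. For the forms of Lemma 4.4, the coefficient of $\varepsilon^k$ in $\prod_\Gamma\mathrm{val}_\Gamma(\vec Z)$ will be $\prod_jL_j(g(\vec Z))$ on admissible tuples, up to a fixed sign. It will be zero on other tuples. We accept if the coefficient of $\varepsilon^k$ in $\Phi(H)$ is nonzero.

By Lemma 4.4(a), we never accept an unsatisfiable formula, so we may try polynomially many values of any parameter. Suppose now that $\varphi$ is satisfiable, and that the following holds:

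> $(*)$ The admissible tuples of states whose coefficients are all nonzero modulo $p$ yield at least $10p\,2^{6n}$ distinct points.

Distinct tuples of states give distinct monomials in (5), of degree at most $2mt$ in the $x_{i,e}$ and $y_{i,q}$. By Lemma 4.4(b) and Schwartz–Zippel, we accept with probability at least $0.88$. It remains to construct gadgets that achieve $(*)$.

**Polytrees.** Here there is a single hub, and each gadget can have only one link. We read the state from the first-order variation of a gadget around random weights.

*Proof of Theorem 4.2 for $t=1$.* We try each label $a$, and write $E_a$ for the set of $a$-labeled edges. We choose $\theta\in\mathbb F_p^E$ uniformly at random, once for all gadgets.

A *probe* has parameters $(\lambda_e)_{e\in E_a}$ and $\alpha$. It consists of a vertex $o$ with:

- for each $e\in E$, a copy of $G_e$ rooted at $o$, whose top edge has weights $(1,\theta_e)$;
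- for each $e\in E_a$ with target $q$, a marker $(o,q,1+\lambda_e\varepsilon)$;
- an $a$-labeled link from the hub, with weights $(\alpha,1)$.

A hub with any number of probes is a polytree.

Write $P(S)=\mathrm{pre}_a(\mathrm{tr}(S))$ and $\theta^S=\prod_{e\in S}\theta_e$. With $S$ ranging over the sets for which $Y_S$ is non-accepting, define
$$g_0(Z)=\sum_{P(S)\subseteq Z}\theta^S,\qquad g_e(Z)=\sum_{e\in P(S)\subseteq Z}\theta^S\quad(e\in E_a).$$
The value of the probe is $\alpha A(E)+A(Z)$, where
$$A(Z)=g_0(Z)+\varepsilon\sum_{e\in E_a}\lambda_eg_e(Z)+O(\varepsilon^2).$$

The quantity $A(E)$ is $\Phi$ of the probe without its link, so Lemma 4.3 computes it. We abandon the run if $g_0(E)=0$. Otherwise, for any $\xi,\lambda_0\in\mathbb F_p$, we can choose $\alpha\in\mathbb F_p[\varepsilon]$ so that the value of the probe is
$$g_0(Z)-\xi+\varepsilon\Big(\lambda_0+\sum_{e\in E_a}\lambda_eg_e(Z)\Big)+O(\varepsilon^2).\tag{6}$$
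When all the $\lambda$ are zero, we take $\alpha\in\mathbb F_p$, and the value is exactly $g_0(Z)-\xi$.

We try each $\xi\in\mathbb F_p$. Call $Z$ admissible if $g_0(Z)=\xi$, and set $g(Z)=(g_e(Z))_{e\in E_a}$. For every $\xi'\ne\xi$, attach a probe of value $g_0(Z)-\xi'$. The product of these values is $-1$ on admissible sets and $0$ on the others. For each form $L_j$, attach a probe (6) with the coefficients of $L_j$. On admissible sets, its value is $\varepsilon L_j(g(Z))+O(\varepsilon^2)$, as the test requires.

We now verify $(*)$. For some label $a$, the sets $Z\cap E_a$ take at least $\rho^{1/|\sigma|}$ values over the states. Select one state per value. For some $p$, at least half of the selected states have a nonzero coefficient modulo $p$, and we keep only those.

View $g_e(Z)$ as a polynomial in $\theta$, of degree at most $m$. It is zero if $e\notin Z$. If $e\in Z$ has target $q$, then by (3) it contains the monomial $\theta^{\mathrm{ch}(q)}$ with coefficient 1. So, for each state, the support of the vector $g(Z)$ is exactly $Z\cap E_a$ with probability at least $1-m^2/p\ge0.99$. By Markov's inequality, with probability at least $0.98$ this holds for at least half of the kept states. Their points $g(Z)$ are then pairwise distinct. Moreover, $g_0(E)$ has constant term 1, so it is nonzero with probability at least $0.99$.

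In this event, some $\xi$ gives at least $\rho^{1/|\sigma|}/(4p)$ distinct points. So $(*)$ holds if $2^{6n}\le\rho^{1/|\sigma|}/(40p^2)$. We remove the factor $40p^2$ by first trying all assignments of $O(\log p)$ variables of $\varphi$, or of all its variables if there are fewer. By (2), it thus suffices that $n\le\log\beta/(12|\sigma|)$. The success probability is at least $0.97\cdot0.88>1/2$. ∎

**Bounded treewidth.** With several hubs, a different gadget reads all their states at once.

*Proof of Theorem 4.2 for $t\ge2$.* We use $s=t-1$ hubs. Call an edge of $G$ *short* if its target has height at most 1, and *tall* otherwise. Short edges fall into at most $|\sigma|2^{|\sigma|}$ classes of mutual $\preceq$-equivalence. As the sets $Z$ are downward closed, their short edges form one of at most $c_0=2^{|\sigma|2^{|\sigma|}}$ patterns. If $G$ has no tall edge, then $\beta\le c_0^2$ and we may reject.

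We try each pattern $Z^\circ$. Let $D$ be the set of tall edges $e$ such that every short edge $e'\preceq e$ lies in $Z^\circ$. Set $g(\vec Z)=([e\in Z_i])_{i\le s,\,e\in D}$. Call $\vec Z$ admissible if $\mathrm{pre}_a(\mathrm{tr}(\emptyset))\subseteq Z_i$ for all $i$ and all labels $a$ that occur in $D$.

Fix a node $q_*$ of height 1 and an edge $f\in\mathrm{ch}(q_*)$. The gadget for an affine form $L(z)=\lambda_0+\sum\lambda_{i,e}z_{i,e}$ contains one copy of $G$ for each $i\le s$ and $e\in D$. These copies share the subtree $G_{q_*}$ and are otherwise disjoint. The shared edge $f$ has weights $(-1+\lambda_0\varepsilon,\,1)$.

Consider the copy $(i,e)$, where $e$ has label $a$ and target $q$. In this copy:

- the edges of $\mathrm{ch}(q)$ have weights $(1,\varepsilon^2)$;
- the edge $e$ has weights $(\alpha,1-\alpha)$, with $\alpha=\lambda_{i,e}\,\varepsilon^{1-2|\mathrm{ch}(q)|}$;
- there is an $a$-labeled link from $v_i$ to $q$, with weights $(0,1)$.

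None of these edges is shared, because $e$ is tall. Deleting the hubs leaves a forest, so the instance has treewidth at most $s+1=t$.

A vertex of a copy can reach only that copy. So the gadget has an accepting vertex iff some copy is complete. Let $\iota\in\{0,1\}$ indicate whether $f$ is present. For fixed $\iota$, we compute the contribution of the copy $(i,e)$.

If $\iota=1$ and all of $\mathrm{ch}(q)$ is present, then $e$ must be absent. By (3), this case contributes $\varepsilon\lambda_{i,e}[e\in Z_i]$. In all other cases $e$ is unconstrained and its weights sum to 1. These cases contribute $O(\varepsilon^2)$, except for the one in which all of $\mathrm{ch}(q)$ is absent. The total contribution is thus
$$[\mathrm{pre}_a(\mathrm{tr}(\emptyset))\subseteq Z_i]+\varepsilon\,\iota\,\lambda_{i,e}[e\in Z_i]+O(\varepsilon^2).\tag{7}$$

On an admissible tuple, multiplying (7) over the copies and summing over $\iota$ gives the value $\varepsilon L(g(\vec Z))+O(\varepsilon^2)$. For the other tuples, note that the edges of $\mathrm{pre}_a(\mathrm{tr}(\emptyset))$ end in leaves, so they are short and are $\preceq e$. Hence, if the first bracket of (7) vanishes, so does the second. On a non-admissible tuple, some copy therefore contributes $O(\varepsilon^2)$, and so does the gadget. Attaching one gadget per form $L_j$ gives what the test requires.

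For some $p$ and $Z^\circ$, at least $\rho/(2c_0)$ sets $Z$ have pattern $Z^\circ$ and occur in a state whose coefficient is nonzero modulo $p$. Their tall edges all lie in $D$. All $s$-tuples of these sets are admissible and give distinct points. So $(*)$ holds if $(\rho/(2c_0))^s\ge10p\,2^{6n}$. After trying all assignments of $O(\log p)$ variables as before, it suffices by (2) that $n\le(t/24)\log(\beta/(4c_0^2))$.

The constant $c=4c_0^2$ works in both cases. ∎

### 4.3 The Classification

Theorem 4.2 gives a lower bound for each individual query:

**Corollary 4.5.** *Assume non-uniform ETH. There are constants $\delta,d>0$ such that the following holds for every $G$ and $t\ge1$. Any circuit that computes $\Pr(G\leadsto H)$ on all instances of bit size at most $(2mt)^d$ and treewidth at most $t$ (on polytrees, if $t=1$) has size at least*
$$(\beta(G)/c)^{\delta t}\big/(2mt)^d.$$

*Proof.* Let $\delta=\gamma/c$ and $n=\lfloor(t/c)\log(\beta/c)\rfloor$. If $n$ is below the threshold of the hypothesis, the bound is trivial for $d$ large enough. Otherwise, note that $n\le2mt$ and that 3-CNF formulas on $n$ variables have descriptions of size $O(n^3)$. Amplify the algorithm of Theorem 4.2, fix random bits that work for all these formulas, and answer its oracle calls with the given circuit. This yields a circuit for 3-SAT that is larger by a factor $(2mt)^{O(1)}$. Its size must exceed $2^{\gamma n}$. ∎

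**Example 4.6.** Consider the probability that a graph of treewidth $t$ contains a directed walk of length $m$. By Example 3.5, it can be computed in time $(2m-1)^{t+O(1)}$ times a polynomial, given a decomposition. Under non-uniform ETH, it cannot be computed in time $f(t)(m|H|)^{o(t)}$ for any function $f$.

**Theorem 4.7.** *Assume non-uniform ETH. For every class $\mathcal G\subseteq\mathsf{DWT}$, the following are equivalent:*

(i) *$\mathsf{PHom}(\mathcal G,\mathsf{PT})$ is in PTIME;*

(ii) *$\mathsf{PHom}(\mathcal G,\mathsf{TW}_t)$ is in PTIME for every fixed $t$;*

(iii) *$\beta(G)$ is bounded by a polynomial in the size of $G$, for $G\in\mathcal G$.*

*The implications (iii) ⇒ (ii) ⇒ (i) are unconditional.*

*Proof.* For fixed $t$, a decomposition of width $t$ can be computed in polynomial time [7]. So (iii) implies (ii) by Theorem 4.1, and (ii) clearly implies (i). Given (i), hardwire any $G\in\mathcal G$ into the algorithm. This gives a circuit as in Corollary 4.5, for $t=1$, of size polynomial in the size of $G$. Hence (iii) holds. ∎

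## 5 One-Way Path Queries

We identify a one-way path with its word of labels $w\in\sigma^m$, and number its nodes $0,\dots,m$. An integer $k\ge1$ is a *period* of a word if any two letters at distance $k$ are equal. Let $\mathrm{per}(u)$ be the least period of $u$, which is 1 for the empty word. Define
$$\mathrm{cost}(u)=\mathrm{per}(u)\log\Big(1+\frac{|u|}{\mathrm{per}(u)}\Big),\qquad\kappa(w)=\min_{w=uxv}\big(\mathrm{cost}(u)+|x|+\mathrm{cost}(v)\big).$$

**Theorem 5.1.** *We have $\log(2\beta(w))=\Theta(\kappa(w))$. Hence, under non-uniform ETH, a class of one-way paths is tractable on polytrees iff $\kappa(w)=O(\log(2|w|))$ on that class.*

Table 1 gives examples. Its last row shows why Theorem 4.7 cannot be a dichotomy between PTIME and #P-hardness. For $k=\lceil\log\ell\rceil$, the problem is solvable in quasi-polynomial time but, under the hypothesis, not in polynomial time.

**Table 1.** Path queries on polytrees. Negative entries assume non-uniform ETH.

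| Queries | $\kappa$ | PTIME? |
|---|---|---|
| $a^\ell$, $\ ba^\ell$, $\ a^\ell ba^\ell$ | $\Theta(\log\ell)$ | yes |
| $(ab)^\ell x(aab)^\ell$, with $x$ of length $O(\log\ell)$ | $\Theta(\log\ell)$ | yes |
| $ba^\ell b$, $\ a^\ell b^\ell a^\ell$ | $\Theta(\ell)$ | no |
| $(a^{k-1}b)^\ell$, with $\ell\ge6$ | $\Theta(k\log\ell)$ | iff $k\log\ell=O(\log(k\ell))$ |

We use the following form of the Fine–Wilf theorem [13]: a word of length at least $k+k'$ with periods $k$ and $k'$ has period $\gcd(k,k')$. We also use that, if a word of period $k$ has a factor of length at least $k$ with a period $d$ dividing $k$, then the whole word has period $d$.

For nodes $j<i$, define two transitive relations:

- $j\lhd i$ if $w[1..j]$ is a suffix of $w[1..i]$, that is, if $i-j$ is a period of $w[1..i]$;
- $j\rhd i$ if $w[i+1..m]$ is a prefix of $w[j+1..m]$, that is, if $i-j$ is a period of $w[j+1..m]$.

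In both cases we call $j$ a predecessor of $i$. The *overlap graph* of $w$ has vertices $1,\dots,m$ and joins $j<i$ when $j\lhd i$ or $j\rhd i$. Let $N(w)$ be its number of nonempty independent sets. Theorem 5.1 follows from the next two lemmas and Theorem 4.7.

**Lemma 5.2.** *We have $N(w)\le\beta(w)\le N(w)(N(w)+1)$.*

*Proof.* By (2), it suffices to show that $\tau=N(w)$ and $\rho\le\tau+1$.

A node $i$ is hidden at $Y$ iff $j\lhd i$ for some $j\in\mathrm{sat}(Y)$. So $\mathrm{tr}(Y)$ consists of the elements of $\mathrm{sat}(Y)$ with no $\lhd$-predecessor in $\mathrm{sat}(Y)$. Let $I$ be a nonempty independent set and $Y=Y_{\mathrm{ch}(I)}$. Then $\mathrm{sat}(Y)$ consists of $I$ and its $\rhd$-successors, so $Y$ is non-accepting.

We claim that $I\subseteq\mathrm{tr}(Y)$. Otherwise, by independence, we have $i'\rhd j\lhd i$ for some $i',i\in I$ and some $j$. The factor $w[i'+1..i]$ has periods $j-i'$ and $i-j$, and its length is their sum. Their greatest common divisor is thus a period of this factor, and hence of $w[1..i]$. It divides $i-i'$, so $i'\lhd i$, a contradiction.

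It follows that $I$ is the set of elements of $\mathrm{tr}(Y)$ with no $\rhd$-predecessor in $\mathrm{tr}(Y)$. Conversely, for any non-accepting trace $T$, these elements form a nonempty independent set $I$. The trees $Y_{\mathrm{ch}(I)}$ and $Y_{\mathrm{ch}(T)}$ have the same $\mathrm{sat}$, so both have trace $T$ by Lemma 3.2(c). Thus $\tau=N(w)$.

A match of a path enters at most one branch below the hole. So $\mathrm{low}(C,Y_{S\cup S'})$ is the maximum of $\mathrm{low}(C,Y_S)$ and $\mathrm{low}(C,Y_{S'})$. By Lemma 3.2(c), $\mathrm{tr}(S\cup S')$ is then determined by $\mathrm{tr}(S)$ and $\mathrm{tr}(S')$.

Let $(T,Z)$ be a state, and suppose that $\mathrm{tr}(Z')=\mathrm{tr}(Z)$ and $e\in Z'\setminus Z$. For every $S\supseteq Z$, both $\mathrm{tr}(S)$ and $\mathrm{tr}(S\cup\{e\})$ equal $\mathrm{tr}(S\cup Z')$. So $\mu(T,Z)=0$, a contradiction. Hence $Z$ is the greatest set with its trace, which gives $\rho\le\tau+1$. ∎

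**Lemma 5.3.** *We have $\log N(w)\le\kappa(w)\le55\log(2N(w))+1$.*

*Proof sketch.* A periodic prefix or suffix is covered by few cliques of the overlap graph. Conversely, the positions at which both the prefix and the suffix have a large least period induce a sparse subgraph, which has many independent sets. Appendix B gives the full proof. ∎

## 6 Conclusion

We have determined how far the tractability of downward tree queries on polytrees [4] extends. For a fixed label set and under non-uniform ETH:

- it extends to exactly the classes of labeled downward trees with polynomial state number;
- these classes remain tractable at every fixed treewidth, and the linear dependence of the exponent on the treewidth is necessary once $\beta$ exceeds a constant;
- among one-way paths, they are the classes of words made of two sufficiently periodic parts around a logarithmic middle part.

**Future work.** Our bounds do not determine the constant in the exponent. They also leave open the classification of two-way queries, for which a vertex passes information to its successors as well as to its predecessors, and that of disconnected queries. Last, some queries that are hard on polytrees become tractable on downward tree instances [4], so that instance class needs a different invariant.

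## Appendix A. Proof of Proposition 3.6

Any function of $\mathrm{tr}(S)$ is a linear combination of the constant function $[S\subseteq E]$ and of the functions (1) with $r\notin T$. So its expansion has at most $\rho+1$ terms. Expansions can be multiplied using $[S\subseteq Z][S\subseteq Z']=[S\subseteq Z\cap Z']$.

For a node $q$, define
$$s_q(S)=[q\in\mathrm{sat}(Y_S)]=\prod_{e\in\mathrm{ch}(q)}\big(1-[S\subseteq\{e':e\not\preceq e'\}]\big).$$
Multiplying out gives $2^{|\mathrm{ch}(q)|}$ terms, and we claim that this number is at most $\rho+1$. Restrict the function $[q\in\mathrm{tr}(S)]$ to the subsets of $\mathrm{ch}(q)$. As $G$ is reduced, the restriction is $[S=\mathrm{ch}(q)]$, whose expansion has exactly $2^{|\mathrm{ch}(q)|}$ terms. Restriction does not increase the number of terms, so the claim follows.

Now process the nodes in order of nondecreasing depth, and let $W$ be the set of processed nodes. We maintain the expansions of all nonzero functions
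$$f_V(S)=[\mathrm{tr}(S)\cap W=V],$$
starting from $f_\emptyset=1$. There are at most $\tau+1$ of them, each with at most $\rho+1$ terms and with coefficients bounded by $2^m$ in absolute value.

Let $q$ be the next node. If $f_V(S)=1$, then $V\subseteq\mathrm{sat}(Y_S)$, and $V$ contains all nodes of $\mathrm{tr}(S)$ of smaller depth than $q$. By Lemma 3.2(c) and monotonicity, $q$ is hidden at $Y_S$ iff it is hidden at $Y_{\mathrm{ch}(V)}$. The latter is a homomorphism test between trees, which takes polynomial time.

If $q$ is hidden, we keep $f_V$. Otherwise, by Lemma 3.2(a), the new functions for $V\cup\{q\}$ and $V$ are $f_Vs_q$ and $f_V-f_Vs_q$. We collect equal terms and discard zero functions. Once all nodes are processed, we have the expansions (1). By (2), the total time is polynomial in $m$ and $\beta$. ∎

## Appendix B. Proof of Lemma 5.3

Let $w=uxv$. Among the first $|u|$ positions, any two that are congruent modulo $\mathrm{per}(u)$ are adjacent in the overlap graph. These positions are thus covered by $\mathrm{per}(u)$ cliques. By the inequality of arithmetic and geometric means, they contain at most $2^{\mathrm{cost}(u)}$ independent sets. The same argument applies to the last $|v|$ positions, and the remaining positions have $2^{|x|}$ subsets. Hence $N(w)\le2^{\kappa(w)}$.

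For the converse, let $f(i)=\mathrm{per}(w[1..i])$ and $g(i)=\mathrm{per}(w[i+1..m])$ for $1\le i\le m$. The function $f$ is nondecreasing and $g$ is nonincreasing. So the positions with $\min(f(i),g(i))\ge k$ form an interval $J_k$, whose size we call $\ell_k$. Put $B=11\log(2N(w))$. We first show that
$$k\log(2\ell_k/k)\le B\qquad\text{whenever }1\le k\le\ell_k.\tag{8}$$

For $k<12$, this follows from $N(w)\ge m$. Let $k\ge12$ and $i\in J_k$. The position $i$ and its $\lhd$-neighbors in $J_k$ are pairwise at distance at least $k$, for three reasons:

- two $\lhd$-related positions $j<j'$ of $J_k$ satisfy $j'-j\ge f(j')\ge k$;
- any two $\lhd$-predecessors of $i$ are themselves $\lhd$-related;
- any two $\lhd$-successors of $i$ end occurrences of $w[1..i]$, so their distance is a period of that word and is at least $f(i)\ge k$.

The same holds symmetrically for $\rhd$. So closed neighborhoods in $J_k$ have size at most $1+2\ell_k/k\le3\ell_k/k$. We can therefore choose $s=\lceil k/6\rceil\le k/4$ independent vertices one after another, with at least $\ell_k/2$ choices each time. This gives
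$$N(w)\ge\frac{(\ell_k/2)^s}{s!}\ge\Big(\frac{2\ell_k}{k}\Big)^{k/6},$$
which proves (8).

Let $K$ be the largest $k$ with $k\le\ell_k$. Then $K\le B$ by (8), and $\ell_{K+1}\le K$. Let $i_0$ be the last position with $f(i_0)\le\min(K,g(i_0))$. Let $i_1$ be the first position $i_1\ge i_0$ with $g(i_1)\le\min(K,f(i_1))$. Both exist because $f(1)=g(m)=1$. Set $u=w[1..i_0]$, $x=w[i_0+1..i_1]$, and $v=w[i_1+1..m]$. All positions strictly between $i_0$ and $i_1$ lie in $J_{K+1}$, so $|x|\le K+1\le B+1$.

Let $k=\mathrm{per}(u)\le K$. If $|u|\le3k$, then $\mathrm{cost}(u)\le2k\le2B$. Otherwise, consider a position $i$ with $2k\le i\le i_0$. We have $f(i)=k$, since a smaller period would, by Fine–Wilf, give a smaller period of $u$. We also have $g(i)\ge g(i_0)\ge k$. Hence $\ell_k\ge|u|/3\ge k$, and by (8),
$$\mathrm{cost}(u)\le k\log(4\ell_k/k)\le2k\log(2\ell_k/k)\le2B.$$
The symmetric argument, applied to the positions $i_1\le i\le m-2\,\mathrm{per}(v)$, gives $\mathrm{cost}(v)\le2B$. Therefore $\kappa(w)\le5B+1$. ∎
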